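# Warped Wavelets and the Sharp Minimax Risk over Tree Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider random design regression on $[0,1]$ with $|Y|\le M$ and a known continuous design distribution $G$, and expand the regression function $f$ in a warped wavelet basis of bounded variation. The *profile* of $f$ gives, for each threshold, the size of the smallest tree containing the coefficients above it. We construct a randomized estimator computable in $O(n\log^2n)$ operations. At every $f$, its $L^2(G)$ risk is at most $1+o(1)$ times the Gaussian minimax risk of a statistician who is told the profile, up to a truncation error and a term $M^2\log n/n$.

This yields a Pinsker-type theorem for the tree class $\mathcal B^s$. On a ball of radius $L$, intersected with a ball of the linear approximation class $\mathcal A^\gamma$ with $s/(2s+1)<\gamma<s$, the minimax risk is asymptotic to
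$$\Big(1+\frac1{2s}\Big)L^{2/(2s+1)}\Big(\frac{\Lambda M^2}{n}\Big)^{2s/(2s+1)},$$
and our estimator attains it adaptively. The number $\Lambda$ depends only on $s$, is given by a variational formula, and lies between $9/4$ and $1+8\log2$. In the Gaussian sequence model, every rule that pools only $o(\log n)$ neighbouring levels misses even the rate on these balls.

**AMS subject classifications:** Primary 62G08; secondary 62C20, 62G20.

**Keywords:** Regression with random design, warped wavelets, vertical thresholding, tree approximation, exact minimax constants, universal algorithms.

## 1. Introduction

Large wavelet coefficients tend to line up across scales. Tree approximation exploits this by retaining a coefficient only together with its ancestors. Cohen, Dahmen, Daubechies and DeVore [8] studied the resulting classes $\mathcal B^s$, and Binev, Cohen, Dahmen, DeVore and Temlyakov [4] made them a benchmark for universal learning algorithms. Brutti [6] combined vertical, that is tree-structured, thresholding with the warped wavelets of Kerkyacharian and Picard [16]. His aim was an easily computed estimator that adapts in $L^2(G)$, and he stated the rate $(\log n/n)^{2s/(2s+1)}$ on $\mathcal A^\gamma\cap\mathcal B^s$.

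Rates for tree methods are now well understood; see [2, 3, 10] and, for optimal decision trees, [22]. There are at most $4^k$ trees with $k$ nodes, so model selection or aggregation removes the logarithm [5, 18]. These results leave open how small the risk can be, and whether the best estimator can be computed.

For classical sequence spaces both questions have answers. Pinsker [20] found the exact asymptotic minimax risk on ellipsoids. Donoho and Johnstone [11] did so on Besov bodies, and Zhang [23] attained it adaptively by empirical Bayes rules applied level by level; see the survey [7]. In this theory the least favourable coefficients are independent, and nothing is gained by looking across scales. To our knowledge, no counterpart has been published for tree classes.

Trees raise a new difficulty, because a signal can hide. Arias-Castro, Candès, Helgason and Zeitouni [1] showed that a long random branch is undetectable when its coefficients equal a constant below $\sqrt{2\log2}$ noise units. A bare branch can likewise conceal a whole subtree at its end. Whether a coefficient can be estimated therefore depends on data arbitrarily many levels away. We prove that, in the Gaussian sequence model, of the order of $\log n$ levels must be pooled just to obtain the minimax rate (Theorem 2.3).

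Our main result is that two bottom-up recursions nevertheless capture all the information that matters. With a known design and bounded responses, one near-linear-time estimator asymptotically matches, at every $f$, the Gaussian minimax risk over all signals whose trees are no larger than those of $f$, up to explicit remainder terms (Theorem 2.1). Exact minimax constants follow for $\mathcal A^\gamma\cap\mathcal B^s$ with $s/(2s+1)<\gamma<s$, and for tree-sparse functions (Theorem 2.2).

The proof cuts an arbitrary signal into tiles and reassembles them at random into a prior with no larger profile. Tiles that the algorithm locates are placed along a known branch. Tiles that it misses are placed along a random branch, where we show that every estimator misses them too. Treating an empirical distribution as a prior is Robbins' idea [21], and our scores resemble the likelihood recursion of hidden Markov trees [9]. The analysis of the random branch uses a spine decomposition in the manner of [19].

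## 2. Tree-Structured Warped Estimation

Let $(X_i,Y_i)_{i\le n}$ be i.i.d. in $[0,1]\times[-M,M]$, and let $f(x)=\mathbb E(Y\mid X=x)$. The bound $M$ and the continuous distribution function $G$ of $X$ are known. For functions, $\|\cdot\|$ is the norm of $L^2(G)$; for sequences, it is the $\ell^2$ norm. Logarithms are natural.

### 2.1. Trees, Profiles and Approximation Classes

We index wavelets by the nodes $v$ of the infinite binary tree and write $|v|$ for the level of $v$. Let $\{1\}\cup\{\psi_v\}$ be an orthonormal basis of $L^2[0,1]$ such that
$$\|\psi_v\|_\infty+\mathrm{TV}(\psi_v)\le C_\psi2^{|v|/2},$$
and such that each point lies in at most $C_\psi$ supports per level. The Haar basis and the periodized Lipschitz Daubechies bases qualify. Put
$$d_v=\int f\,\psi_v(G)\,dG,\qquad \mathcal E_j(f)^2=\sum_{|v|\ge j}d_v^2 .$$

A *tree* is a set of nodes containing the ancestors of each of its members. Trees rooted at a node $v$ are defined in the same way inside the subtree of $v$. We write $\partial S$ for the set of outer leaves of $S$, so that $|\partial S|=|S|+1$. The only outer leaf of the empty tree is its root.

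For a sequence $\theta$, the *leader* $\ell_v$ is the supremum of $|\theta_u|$ over $v$ and its descendants (the term is Jaffard's [14]). The *profile* of $\theta$ is
$$\mathsf n_\theta(t)=\mathrm{card}\{v:\ell_v>t\},\qquad t>0.$$
This is the size of the smallest tree containing all coefficients larger than $t$. For $s,\gamma>0$ and $p=2/(2s+1)$, define
$$\mathcal B^s(L)=\{f:\mathsf n_d(t)\le(L/t)^p\ \ \forall t>0\},\qquad 
\mathcal A^\gamma(L')=\{f:\mathcal E_j(f)\le L'2^{-j\gamma}\ \ \forall j\ge0\}.$$
These are the wavelet forms of the classes in [4] and [6, Section 2.1]. Section 2.2 of [6] replaces the leader by the $\ell^2$ norm of the subtree, which gives a smaller ball. Our upper bounds apply to that ball too; our lower bounds concern the ball defined here.

Write $\theta'\preceq\theta$ if $\mathsf n_{\theta'}\le\mathsf n_\theta$ everywhere. Our benchmark is
$$\mathcal R(\theta)=\inf_{\hat\theta}\ \sup_{\theta'\preceq\theta}\ \mathbb E\|\hat\theta(\theta'+\xi)-\theta'\|^2,$$
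where $\xi$ has independent standard normal coordinates. The estimator in this definition may depend on the whole profile of $\theta$ and may use unlimited computation.

Call a prior *simple* if it charges finitely many sequences, each of finite support. Let $\mathsf{mmse}(\pi)$ be the Bayes risk of $\pi$ under squared loss and unit Gaussian noise. For $0\le p<2$, define $\kappa_p$ and $\Lambda_p$ by
$$\kappa_p=\sup_{\pi}\frac{\mathsf{mmse}(\pi)}{N(\pi)+A(\pi)^p}=\frac2{2-p}\,\Lambda_p^{1-p/2}.\tag{2.1}$$
The supremum is over simple priors other than the point mass at zero. The numbers $N(\pi)$ and $A(\pi)$ are the maxima, over the support of $\pi$, of $\sup_tt^p\mathsf n_\theta(t)$ and of $\|\theta\|_\infty$.

### 2.2. A Universal Algorithm Based on Vertical Scores

Let $J$ be the largest integer with $2^J\le n/\log^4n$. The *$H$-window* at $u$ consists of $u$ and its descendants at distance less than $H$.

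A *plan* at $v$ is a possibly empty tree $S$ rooted at $v$ and contained in the levels $<J$, together with a colouring $c:S\cup\partial S\to\{0,\dots,q\}$. Its *tiles* are the single nodes of $S$ and the $H$-windows at the nodes of $\partial S$. They are pairwise disjoint. Let $\mathrm{var}(c)$ be the sum of the absolute colour differences over the edges of $S\cup\partial S$. Let $\mathrm{irr}(S)$ count the nodes of $S$ with zero or two children in $S$.

For a prior $\pi$ on a Euclidean space, put
$$\Phi_\pi(y)=\log\int e^{\langle x,y\rangle-\|x\|^2/2}\,\pi(dx).$$
Its gradient is the posterior mean. A *palette of type $(q,H)$* assigns to each colour $j\in\{1,\dots,q\}$ a scalar prior $\pi_j$ and a prior $\pi_j'$ on $H$-windows. These priors have finite support, with rational atoms and weights.

A *specification* consists of a rational $\epsilon\in(0,1/2)$, an integer threshold $\eta$, a finite set $\mathcal P$ of test palettes of a common type $(q,H)$, and one estimation palette of type $(q',H')$. Put
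$$\alpha=\epsilon^5,\qquad b=\log(20/\alpha).$$
A specification turns two noisy arrays $y,z$ into an estimate in two passes.

**First pass.** For a test palette, let
$$\phi_j(x)=\log\big\{(1-\alpha)e^{\Phi_{\pi_j}(x)}+\alpha^{3/2}e^{(1-\alpha)x^2/2}\big\}.$$
The *evidence* of a tile of colour $j\ge1$ is $\phi_j$ for a node, and $\Phi_{\pi_j'}$ for a window, evaluated at the restriction of $y$ to the tile. Tiles of colour $0$ have evidence $0$. The *score* of a plan is its total evidence minus
$$\mathrm{cost}(S,c)=(\log2+\alpha)|S|+b\{\mathrm{irr}(S)+\mathrm{var}(c)\}.$$
Let $V_v$ be the largest score over all plans at $v$ and all palettes in $\mathcal P$. We *mark* $v$ if $V_v>\eta$.

**Second pass.** We now use plans at the root, with colours $0,\dots,q'$ and $H'$-windows. Each gives an estimate $a(S,c)$. It equals $y_v$ at the nodes $v\in S$ of colour $q'$, the posterior mean from the estimation palette on every other tile of nonzero colour, and zero elsewhere.

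Let $\mathrm{mis}(S)$ count the non-root nodes that are either unmarked members of $S$ or marked members of $\partial S$. Put
$$\mathrm{len}(S,c)=\alpha|S|+b\{\mathrm{mis}(S)+\mathrm{var}(c)\}.$$
The output $\hat\theta$ is the estimate of a plan minimizing
$$\|a(S,c)\|^2-2\langle a(S,c),z\rangle+12\epsilon^{-2}\,\mathrm{len}(S,c).\tag{2.2}$$

Both passes are bottom-up dynamic programs, whose state at a node is its colour and its membership in $S$. A specification thus takes at most $W2^J$ operations, where $W$ can be read off from it. Fix an enumeration of the specifications. Those among the first $\log n$ with $W\le\log n$ are called *active*.

**Table 1. Vertical scoring of warped wavelet coefficients.**

| Step | Operation |
|---|---|
| 1 | Reserve $n_0=\lceil n/\sqrt{\log n}\rceil$ observations for validation. For the others, draw independent signs $\tilde Y_i$ with conditional mean $Y_i/M$. |
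| 2 | For each active specification, split these observations into groups of sizes $n_1=\lfloor(n-n_0)/(1+\epsilon)\rfloor$ and $n_2=n-n_0-n_1$. |
| 3 | At levels $<J$, let $\hat d_v^{(r)}$ be the average of $\tilde Y_i\psi_v(G(X_i))$ in group $r$. |
| 4 | Draw independent standard normal $Z_1,Z_2$. With $\sigma^2=n_1/n_2$, put $y=(\sqrt{n_1}+Z_1)\hat d^{(1)}$ and $z=\sigma(\sqrt{n_2}+Z_2)\hat d^{(2)}$. Fill the finer levels needed with independent centred Gaussian noise, of variances $1$ and $\sigma^2$. |
| 5 | Compute $\hat\theta$. Form the function with coefficients $M\hat\theta_v/\sqrt{n_1}$ at levels $<J$ and constant term the mean response in group 1. Clip it to $[-M,M]$. |
| 6 | Return the candidate $\hat f$ with the least squared error on the validation sample, or $0$ if there is no candidate. |

The algorithm takes $O(n\log^2n)$ operations, counting a random draw or an evaluation of $G$, $\psi_v$ or an elementary function as one operation. Let $d^J$ be the restriction of $d$ to the levels $<J$.

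**Theorem 2.1** *(Optimality for every profile).* For every $\rho>0$ there is $n_\rho$, depending only on $\rho$, $C_\psi$ and the enumeration, with the following property. For all $n\ge n_\rho$ and all distributions as above,
$$\mathbb E\|\hat f-f\|^2\le(1+\rho)\left\{\frac{M^2}n\,\mathcal R\Big(\frac{\sqrt n\,d^J}M\Big)+\mathcal E_J(f)^2\right\}+\frac{M^2\log n}n .$$

No smoothness is assumed. The benchmark is Gaussian, but on the standard tree classes it is also the minimax risk of the regression problem. Let $R_n(\mathcal F)$ be that minimax risk, over all distributions with marginal $G$, $|Y|\le M$ and $f\in\mathcal F$.

**Theorem 2.2** *(Exact minimax constants).* For every $p\in[0,2)$ we have $9/4\le\Lambda_p\le1+8\log2$. Moreover:

(a) Let $s,L,L'>0$, $p=2/(2s+1)$ and $s/(2s+1)<\gamma<s$. Then
$$R_n\big(\mathcal A^\gamma(L')\cap\mathcal B^s(L)\big)\sim\Big(1+\frac1{2s}\Big)L^{p}\Big(\frac{\Lambda_pM^2}n\Big)^{2s/(2s+1)}.$$

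(b) Let $\Sigma_k$ be the set of functions whose wavelet coefficients vanish outside some tree with at most $k$ nodes, all at levels $<J$. If $k/\log n\to\infty$ and $k=o(2^J)$, then
$$R_n(\Sigma_k)\sim\Lambda_0M^2k/n.$$

In both cases the maximum risk of $\hat f$ is asymptotic to the minimax risk.

The formula in (a) has the form found by Johnstone [15] for sparse weak-$\ell^p$ balls, with the logarithmic factor replaced by the constant $\Lambda_p$. An oracle that knows the tree $\{v:\ell_v>M/\sqrt n\}$ achieves the same expression with $1$ in place of $\Lambda_p$. Thus finding the tree has a first-order cost. There is no periodic dependence on $\log n$ of the kind that appears for Besov bodies [11].

Our last result shows that pooling across many scales is necessary. In the model $\hat d_v=d_v+Mn^{-1/2}\xi_v$, say that an estimator has *reach $h$* if its output at each level $j$ depends only on the observations at levels $j-h,\dots,j+h$. The dependence is otherwise arbitrary, and the estimator may know the class.

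**Theorem 2.3** *(Necessity of deep vertical pooling).* Let $0<\gamma<s$ and $L,L'>0$. There is $c>0$ such that, in this Gaussian model, for all large $n$ and all $0\le h\le\log n$, every estimator of reach $h$ has maximum risk over $\mathcal A^\gamma(L')\cap\mathcal B^s(L)$ at least
$$c\,\Big(\frac{\log n}{(h+1)\,n}\Big)^{2s/(2s+1)}.$$

In this model, horizontal blocks of any length and vertical blocks of any fixed depth therefore all pay the logarithm in [4, 6].

## 3. Discussion

The algorithm shows that there is no asymptotic computational price for exact minimaxity on these classes. It is not a practical recommendation, because the proof gives an enormous $n_\rho$. Our bounds are in expectation and require a known design. We have not found $\Lambda_p$ in closed form.

The priors in the proof have a visible part and a hidden part, and the bound $\Lambda_p\ge9/4$ uses a hidden part alone. It would be interesting to know whether hidden priors are always asymptotically least favourable. That would reduce the evaluation of $\Lambda_p$ to a detection problem.

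## 4. Proofs for Section 2

In Section 4.1, $C$ denotes absolute constants and $C_\epsilon$ denotes constants depending only on $\epsilon$. We take $\epsilon$ rational and smaller than a suitable absolute constant.

For a compactly supported law $\mu$ of a vector $x$, put
$$\mathsf e(\mu)=\mathbb E\|x\|^2,\qquad \mathsf D(\mu)=\mathbb E\,\Phi_\mu(x+\xi).$$
Thus $\mathsf D(\mu)$ is the Kullback–Leibler divergence of $x+\xi$ from $\xi$. It is convex in $\mu$, additive over products, and equal to $\mathsf e(\mu)/2-I(x;x+\xi)$, where $I$ is mutual information.

Let $r(t)$ be the Bayes risk for $x$ given $\sqrt t\,x+\xi$. It is nonincreasing in $t$. The identity of Guo, Shamai and Verdú [12] states that $I(x;x+\xi)=\frac12\int_0^1r(t)\,dt$. Hence $\mathsf D(\mu)=\frac12\int_0^1\{\mathsf e(\mu)-r(t)\}\,dt$. It follows that the law $\mu^-$ of $x/(1+\epsilon)$ satisfies
$$\mathsf{mmse}(\mu^-)\ge\frac{\mathsf{mmse}(\mu)}{(1+\epsilon)^2},\qquad 
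\mathsf{mmse}(\mu^-)\ge\frac{\mathsf e(\mu)}{(1+\epsilon)^2}-\frac{\mathsf D(\mu)}\epsilon .\tag{4.1}$$

### 4.1. Proof of Theorem 2.1

Let $\mathcal R^A(\theta)$ be the supremum of $\mathsf{mmse}(\pi)$ over simple priors on $\{\theta'\preceq\theta:\|\theta'\|_\infty\le A\}$. Clearly $\mathcal R^A\le\mathcal R$. The main tool is the following statement, which tolerates small adversarial perturbations of the data.

**Proposition 4.1.** For each $\epsilon$ there are constants $\tau>0$ and $\bar A\ge1$, and a finite set of specifications with this $\epsilon$, such that the following holds. Let $J$ be arbitrary, let $\theta$ be supported on levels $<J$, and let
$$y=\theta+\xi+e,\qquad z=\theta+\sigma(\xi'+e'),\qquad\sigma^2\le1/\epsilon .$$
Here $\xi,\xi'$ are standard Gaussian arrays, $\|e\|_\infty,\|e'\|_\infty\le\tau$, and $(\xi,e)$ is independent of $(\xi',e')$. Then one of the specifications satisfies
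$$\mathbb E\|\hat\theta-\theta\|^2\le(1+C\epsilon)\mathcal R^{\bar A}(\theta)+C_\epsilon .$$

We first deduce the theorem. Encode $(G(X_i),\tilde Y_i)$ by the continuous real variable $G(X_i)+\mathbf 1\{\tilde Y_i=-1\}$, with distribution function $F$. Then $\tilde Y_i\psi_v(G(X_i))$ is a function of this variable with total variation $O(2^{|v|/2})$. These functions are orthonormal in $L^2(F)$ and have means $d_v/M$.

By the Komlós–Major–Tusnády theorem [17], a sample of size $m$ can be coupled with a Brownian bridge $\mathbb B$ so that, for all $x>0$,
$$\mathsf P\big\{\|\sqrt m(F_m-F)-\mathbb B\circ F\|_\infty>(C\log m+x)/\sqrt m\big\}\le Ce^{-x/C}.$$
Apply this independently in the two groups and integrate by parts. With probability $1-O(n^{-2})$, the array $\sqrt{n_r}(\hat d^{(r)}-d^J/M)$ is then within $O(1/\log n)$, in supremum norm, of a centred Gaussian array with covariance $\delta_{uv}-d_ud_v/M^2$. Adding $Z_rd^J/M$ makes that Gaussian array standard. The remaining term $Z_r(\hat d^{(r)}-d^J/M)$ is $O(\log n/\sqrt n)$ with the same probability.

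For large $n$, the arrays in Step 4 therefore have the form required by Proposition 4.1, with $\theta=\sqrt{n_1}\,d^J/M$, outside an event of probability $O(n^{-2})$. On the exceptional event of either group, replace that group's perturbation by zero. Since the candidates are clipped, this changes their risks by $O(M^2n^{-2})$. All the specifications of the proposition are eventually active.

For responses and candidates bounded by $M$, validation among $Q$ candidates has risk at most $1+\epsilon$ times the smallest risk, plus $CM^2(1+\log Q)/(\epsilon n_0)$ [13, Theorem 7.1]. Here the last term is $o(M^2\log n/n)$. Also $n_1\ge(1-2\epsilon)n$ and $\theta\preceq\sqrt n\,d^J/M$. So, uniformly for large $n$,
$$\mathbb E\|\hat f-f\|^2\le(1+C\epsilon)\left\{\frac{M^2}n\mathcal R^{\bar A}\Big(\frac{\sqrt n\,d^J}M\Big)+\mathcal E_J(f)^2\right\}+\frac{M^2\log n}n .\tag{4.2}$$
This proves Theorem 2.1. ∎

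The proof of Proposition 4.1 uses three lemmas, which are proved in Section 4.1.2.

**Lemma 4.2** *(Nets and thinning).* Fix a finite-dimensional cube centred at zero and an accuracy $\beta>0$.

(i) There is a finite set of rational, finitely supported priors on the cube, called a *net*, which contains $\delta_0$ and has the following property. For each law $\mu$ on the cube, some member $\pi$ satisfies, with $x\sim\mu$,
$$\mathbb E\Phi_\pi(x+\xi)\ge\mathsf D(\mu)-\beta,\qquad\mathbb E\|\nabla\Phi_\pi(x+\xi)-x\|^2\le\mathsf{mmse}(\mu)+\beta .$$

(ii) There are a mesh and a rate $\delta>0$ such that the following holds for large $K$. Take a list of $m\le2K$ points of the cube, with empirical law $\mu$. *Thin* it by rounding all coordinates toward zero to the mesh and deleting $\lceil\delta K\rceil$ copies of each value, or all copies if there are fewer. Then each of $m$, $m\mathsf e(\mu)$, $m\mathsf D(\mu)$ and $m\,\mathsf{mmse}(\mu)$ changes by at most $\beta K$.

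**Lemma 4.3** *(Counting plans).* At every node, and for any marks,
$$\sum_{S,c}e^{\alpha|S|/2-\mathrm{cost}(S,c)}\le2(q+1),\qquad\sum_{S,c}e^{-\mathrm{len}(S,c)}\le2(q'+1).$$

A *brick* is a scalar together with an array on a window. Given $m$ bricks and a descending path $v_1,\dots,v_{m+1}$, form a *chain* by putting the scalar of brick $j$ at $v_j$ and its window at the sibling of $v_{j+1}$. All other coefficients are zero. We call $v_1,\dots,v_m$ the *spine*.

**Lemma 4.4** *(Hiding a chain).* Take independent bricks with laws $\lambda_1,\dots,\lambda_m$, windows of depth $H$, and entries bounded by $A$. Place them along an independent, uniformly random path. The law $\pi$ of the chain satisfies
$$\mathsf D(\pi)\le\max_{0\le r\le m}\sum_{j\le r}\{\mathsf D(\lambda_j)-\log2\}+C_{A,H}\sqrt m .$$

#### 4.1.1. Proof of Proposition 4.1

Put
$$K=\epsilon^{-2}\sum_v\min(\ell_v^2,1),\qquad t_j=\epsilon(1+\epsilon)^j\quad(j\ge0).$$
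Then $\mathsf n_\theta(t_0)\le K$. The prior with independent symmetric coordinates $\pm\min(\ell_v,1)$ shows that
$$\epsilon^2K\le C\,\mathcal R^1(\theta).\tag{4.3}$$

**Step 1: the constants.** Given a grid point $A=t_{q-1}\ge1/\alpha$, make the following choices in order.

1. Let $H=\lceil qA^2/\alpha\rceil$. Let $\mathcal P$ consist of all palettes of type $(q,H)$ drawn from nets of accuracy $\alpha$ for the cubes of radius $A$. Let $\delta$ be the thinning rate for $H$-windows bounded by $A$, with accuracy $\alpha/(qA^2)$.

2. Choose $\eta$ so that $3(q+1)|\mathcal P|\,e^{bA^2/\alpha-\eta}\le(\alpha/b)^2$. Put $C_0=3\cdot2^HA^2$ and $C_1=\eta+bC_0/\alpha^2$.

3. For an integer $H'$, let $A'=t_{q'-1}$ be the first grid point not below $H'$. Since $q'=O(\log H')$, we can take $H'$ so large that
$$H'\ge\max\{H,\ 2/\delta,\ C_1/\alpha,\ bq'/\alpha\},\qquad H'^2/4>C_1+5bqH'.$$
We also require that some simple law $\mu^\circ$ on $[-A',A']$ have $\mathsf{mmse}(\mu^\circ)\ge1-\alpha$. Discretized wide Gaussian priors show that this holds for large $A'$.

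4. Allow every estimation palette of type $(q',H')$ drawn from nets of accuracy $\alpha$ for the cubes of radius $A'$. Let $\delta'$ be the thinning rate for $H'$-windows bounded by $A'$, with accuracy $\alpha/q'$.

5. Choose $\tau\le1$ with $\tau^22^{H'}\le\alpha$, small enough for three further conditions:
   - A perturbation of size $\tau$ changes each test function $\Phi_\pi$ by at most $\alpha$.
   - Taking the worst such perturbation adds at most $\alpha$ to the risk of each posterior mean on its cube, and to the risk of the identity rule.
   - Each evidence function $\Psi$ satisfies $\mathbb E\sup_{\|e\|_\infty\le\tau}e^{\Psi(\xi+e)}\le e^{\alpha/4}$.

   The first two conditions follow from Lipschitz continuity. The third follows from $\mathbb Ee^{\Psi(\xi)}=1$ by dominated convergence.

Start from the first grid point above $1/\alpha$ and iterate the map $A\mapsto A'$ a total of $\lceil b/\alpha\rceil$ times. This gives our finite set of specifications. Take the smallest $\tau$, and let $\bar A$ be the largest $A'$. The intervals $(A,A']$ are disjoint, so one of them satisfies
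$$\mathrm{card}\{v:A<\ell_v\le A'\}\le\alpha K/b.\tag{4.4}$$
We work with that one.

**Step 2: cutting the signal.** Let the *weight* $w_v$ be the number of nodes in the subtree of $v$ with leader above $t_0$. A family of pairwise incomparable nodes of weight above $H$ has at most $K/H$ members, and similarly for $H'$. Define the trees
$$S_1=\{v:w_v>H\text{ or }\ell_v>A\},\qquad S_2=\{v:w_v>H'\text{ or }\ell_v>A'\}.$$
Then $S_2\subset S_1$ and $|S_1|\le K$.

Call $v\in S_2$ *faint* if $\mathsf P(\inf_eV_v\le\eta)>\alpha/b$, the infimum being over $\|e\|_\infty\le\tau$. This is a deterministic property. Let $\mathcal H$ be the set of faint nodes with no faint strict ancestor. Let $S^*$ be what remains of $S_2$ after removing their subtrees. We divide the nodes into three groups.

- The *visible tiles* are the nodes of $S^*$ and the $H'$-windows at $\partial S^*\setminus\mathcal H$.
- The *hidden tiles* are the nodes of $S_1$, and the $H$-windows at $\partial S_1$, that lie in the subtrees rooted in $\mathcal H$.
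- All remaining nodes form the *dust*.

Visible windows are bounded by $A'$, and hidden windows by $A$. Dust nodes have leaders at most $t_0=\epsilon$, because the weight at the top of each window is at most its depth.

The *grade* of a visible or hidden node tile $v$ is the integer $j\ge1$ with $t_{j-1}<\ell_v\le t_j$. It is capped at $q'$ for visible nodes and at $q$ for hidden nodes. A window has the grade of its parent. Grades do not increase along descending paths.

Within either group, let $m_j$ and $m_j'$ count the nodes and the windows of grade $j$. Let $\mu_j$ and $\nu_j$ be the empirical laws of $\theta$ on these tiles, with two exceptions. In the visible group we set $\mu_{q'}=\mu^\circ$. In the hidden group, we call $u$ a *spike* if $|\theta_u|>A$, and we replace spikes by zero when forming $\mu_q$.

Let $U_{\rm hid}$ and $U_{\rm dust}$ be the sums of $\theta_v^2$ over the hidden tiles and over the dust. Using the visible counts and laws, put
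$$U_{\rm vis}=\sum_j\{m_j\,\mathsf{mmse}(\mu_j)+m_j'\,\mathsf{mmse}(\nu_j)\},\qquad U=U_{\rm vis}+U_{\rm hid}+U_{\rm dust}.$$

If $S_2$ is empty, we instead take both groups empty and let the dust be $\{v:\ell_v\le t_0\}$. The omitted nodes then have total energy at most $H'A'^2\le C_\epsilon$.

**Step 3: the hidden tiles carry little evidence.** Take $v\in\mathcal H$ and an integer $i\ge1$ not exceeding its grade. Let $S_{v,i}$ be the tree of hidden nodes of grade at least $i$ in the subtree of $v$. Colour its nodes and its hidden windows by their grades, and give colour $0$ to its other outer leaves. Let $E_v$ be the energy of the spikes in this subtree. All of them lie in $S_{v,i}$.

For any test palette and any perturbation, the evidence of a tile of grade $j$ is at least
$$\begin{cases}\Phi_{\pi_j'}(\theta+\xi)-\alpha&\text{for a window},\\ \Phi_{\pi_j}(\theta_u+\xi_u)-3\alpha&\text{for a node that is not a spike},\\ (\tfrac12-3\alpha)\theta_u^2+(1-\alpha)\theta_u\xi_u&\text{for a spike}.\end{cases}$$
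The last line uses the second term in $\phi_j$ and $|\theta_u|\ge1/\alpha$.

Let $X$ be the sum of these independent lower bounds. By the Gaussian Poincaré inequality, $\mathrm{Var}X\le C_0(|S_{v,i}|+E_v)$. Since $v$ is faint, $\mathsf P(X-\mathrm{cost}\le\eta)>\alpha/b$. Chebyshev's inequality therefore gives
$$\mathbb EX-\mathrm{cost}\le\eta+\sqrt{b\,\mathrm{Var}X/\alpha}\le\alpha(|S_{v,i}|+E_v)+C_1.\tag{4.5}$$

We claim that $w_v>H'$. Otherwise $\ell_v>A'$, so $E_v>H'^2$ and $|S_{v,q}|\le H'$. Using $i=q$ and the palette of point masses at zero in (4.5) gives $(\frac12-4\alpha)H'^2\le C_1+5bqH'$, contrary to Step 1. Consequently
$$|\mathcal H|\le K/H'.\tag{4.6}$$

Now choose one palette by Lemma 4.2(i), adapted in each grade to the hidden windows and to the hidden nodes that are not spikes. By convexity of $\mathsf D$, and since $\mathsf D(\delta_0)=0$, these nodes contribute at least $m_j\{\mathsf D(\mu_j)-4\alpha\}$ in expectation.

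Fix $i$ and sum (4.5) over the $v\in\mathcal H$ of grade at least $i$. Put $E=\sum_{v\in\mathcal H}E_v$. Each leaf of $S_1$ is a spike or has weight above $H$, so the irregular nodes number at most $2(K/H+E/A^2)$ in total. Colours change only on edges leading to nodes of weight above $H$, and they decrease there. Their total variation is thus at most $qK/H$. With (4.6) and Step 1, we obtain for every $1\le i\le q$
$$\sum_{j\ge i}\big[m_j\{\mathsf D(\mu_j)-\log2\}+m_j'\mathsf D(\nu_j)\big]+E/2\le C\alpha(K+E).$$

The case $i=q$ gives $E\le2m_q+C\alpha K\le3K$. If $m_q>0$, replace $\mu_q$ by $(1-\varrho)\mu_q+\varrho\delta_A$, where $\varrho A^2m_q=\min(E,2m_q)$. Then $\varrho\le\epsilon$, and by convexity $m_q\mathsf D(\mu_q)$ increases by at most $E/2$. With this new $\mu_q$, the hidden group satisfies
$$\max_i\sum_{j\ge i}\big[m_j\{\mathsf D(\mu_j)-\log2\}+m_j'\mathsf D(\nu_j)\big]\le C\alpha K,\tag{4.7}$$
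$$\sum_j\{m_j\mathsf e(\mu_j)+m_j'\mathsf e(\nu_j)\}\ge(1-\epsilon)U_{\rm hid}-C\alpha K.\tag{4.8}$$

**Step 4: the risk is essentially at most $U$.** Consider the plan with tree $S^*$ in which visible tiles are coloured by their grades and all other outer leaves have colour $0$. Choose the estimation palette adapted to the visible laws. The estimate $a^*$ of this plan satisfies
$$\mathbb E\|a^*-\theta\|^2\le U+C\alpha K+C_\epsilon.\tag{4.9}$$

We next bound its length $\mathrm{len}^*$. Colours change only on edges leading to nodes of weight above $H'$, so their variation is at most $q'K/H'\le\alpha K/b$. Each node of $S^*$ is unmarked with probability at most $\alpha/b$.

It remains to count the marked outer leaves $u$. Suppose first that $\theta$ vanishes on the subtree of $u$. Independence of the $2|S|+1$ tiles of a plan, Step 1 and Lemma 4.3 give
$$\mathbb E\sup_ee^{V_u}\le3(q+1)|\mathcal P|.$$
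If the subtree has energy $\mathcal Q$, a change of measure and the Cauchy–Schwarz inequality then yield
$$\mathsf P(\sup_eV_u>\eta)\le\big\{3(q+1)|\mathcal P|e^{\mathcal Q-\eta}\big\}^{1/2}.$$
This is at most $\alpha/b$ when $\mathcal Q\le bA^2/\alpha$.

The outer leaves with $\ell_u\le A$ have total subtree energy at most $A^2K$, so at most $\alpha K/b$ of them violate this condition. The other outer leaves are counted in (4.4) or (4.6). Altogether,
$$\mathbb E\,\mathrm{len}^*\le C\alpha(K+1).\tag{4.10}$$

Condition on $y$. For a plan with estimate $a\ne a^*$, the variable $g=\langle a-a^*,\xi'\rangle/\|a-a^*\|$ is standard normal; put $g=0$ if $a=a^*$. By Lemma 4.3 and a union bound,
$$\Delta=\max_{S,c}\{g_+^2-2\,\mathrm{len}(S,c)\}_+\quad\text{has mean at most}\quad4(q'+1).$$
The support of $a-a^*$ has at most $2^{H'}(|S|+|S^*|+2)$ nodes. Using $\tau^22^{H'}\le\alpha$, we get
$$2\sigma\langle a-a^*,\xi'+e'\rangle\le\frac\epsilon2\|a-a^*\|^2+\frac4{\epsilon^2}\{3\,\mathrm{len}(S,c)+\mathrm{len}^*+2+\Delta\}.$$
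Comparing the minimizer of (2.2) with our plan now gives
$$(1-\epsilon)\|\hat\theta-\theta\|^2\le(1+\epsilon)\|a^*-\theta\|^2+4\epsilon^{-2}(4\,\mathrm{len}^*+2+\Delta).$$
By (4.9) and (4.10),
$$\mathbb E\|\hat\theta-\theta\|^2\le(1+C\epsilon)U+C\epsilon^3K+C_\epsilon.\tag{4.11}$$

**Step 5: a prior with Bayes risk essentially at least $U$.** Since $U\le C_\epsilon(K+1)$, we may assume that $K$ exceeds any constant depending on $\epsilon$.

We first compare the numbers of nodes and windows. The hidden nodes of grade at least $i$ form a forest with at most $|\mathcal H|$ components. Its outer leaves are either hidden windows or incomparable nodes of weight above $H$. Counting outer leaves, and doing the same in the visible group, gives
$$-\frac KH\le\sum_{j\ge i}(m_j'-m_j)\le\frac K{H'}\quad\text{(hidden)},\qquad-\frac K{H'}\le\sum_{j\ge i}(m_j'-m_j)\le1\quad\text{(visible)}.\tag{4.12}$$

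In each group and grade, thin the list of windows as specified in Step 1. Let $\tilde m_j$ and $\tilde\nu_j$ be the resulting length and empirical law. By (4.12), $\sum_j|\tilde m_j-m_j|$ is at most $3\alpha K/A^2$ in the hidden group and at most $2\alpha K+q'$ in the visible group.

For each group, draw $\tilde m_j$ independent bricks from $\mu_j\otimes\tilde\nu_j$ for every $j$. Order them by decreasing grade and divide all entries by $1+\epsilon$. Assemble a random sequence $\theta'$, with coefficient zero at the root, as follows.

- From the left child of the root, place the visible chain along a fixed path. Continue that path with the nonzero dust values $|\theta_u|$, in decreasing order and with independent symmetric signs.
- From the right child of the root, place the hidden chain along a uniformly random path.

If both chains are empty, start the dust path at the root itself. The three parts are independent and occupy disjoint deterministic sets of nodes, so their Bayes risks add.

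*Visible part.* Scalar Bayes risks are at most $1$. By Lemma 4.2(ii) and the first inequality in (4.1), this part contributes at least $(1-2\epsilon)U_{\rm vis}-C\alpha K-C_\epsilon$.

*Dust.* The symmetric law on $\pm x$ has posterior mean $x\tanh(xy)$, so its Bayes risk is at least $x^2-x^4(1+x^2)$. The dust contributes at least $(1-\epsilon)U_{\rm dust}$.

*Hidden part.* Apply Lemma 4.4 before the division by $1+\epsilon$. The partial sums there are linear within a grade, so their maximum occurs at zero or at the end of a grade. Hidden scalar laws have $\mathsf D,\mathsf e\le A^2$. By (4.7) and Lemma 4.2(ii), the chain has divergence at most $C\alpha K+C_\epsilon\sqrt K$. By (4.8), its mean energy is at least $(1-\epsilon)U_{\rm hid}-C\alpha K$. The second inequality in (4.1) shows that this part contributes at least $(1-3\epsilon)U_{\rm hid}-C\alpha K/\epsilon-C_\epsilon$.

The law $\pi$ of $\theta'$ is therefore a simple prior, bounded by $\bar A$, with
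$$\mathsf{mmse}(\pi)\ge(1-3\epsilon)U-C\epsilon^4K-C_\epsilon.\tag{4.13}$$

**Step 6: the profile has not grown.** Let $\Omega$ be the event that, in every group and grade, no window value is drawn more often than it occurs in the rounded list before deletion. There are at most $C_\epsilon$ values. For each value that can be drawn, the expected count is at least $\min(\delta,\delta')K$ below this quota. Hoeffding's inequality gives $\mathsf P(\Omega^c)\le C_\epsilon e^{-K/C_\epsilon}$.

On $\Omega$, we match the nodes of $\theta'$ with nonzero leader injectively to nodes of $\theta$ with leaders at least as large.

- Each drawn window is matched to a distinct original window that dominates it coordinatewise in absolute value.
- Each dust node is matched to its original. Its new leader is $|\theta_u|\le\ell_u$, because the dust is sorted.
- A spine node of grade $j$ has leader at most $t_{j-1}$, because grades decrease and the bricks were divided by $1+\epsilon$. Every original node of grade at least $j$ in its group has leader above $t_{j-1}$.

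For the spine it remains to check that there are enough original nodes. If $\sum_{j\ge i}\tilde m_j>0$, thinning has removed at least $\delta K$ hidden windows, or $\delta'K$ visible windows, from these grades. By (4.12) and $H'\ge2/\delta$, for large $K$,
$$\sum_{j\ge i}\tilde m_j\le\sum_{j\ge i}m_j-1.$$
So each spine can be matched in order of grade, even with one extra node added at its highest grade. We treat the new root as the extra node of whichever chain has the higher top grade. Hence $\theta'\preceq\theta$ on $\Omega$.

Every sequence in the support of $\pi$ has squared norm at most $C_\epsilon K$. Applying the Bayes rule of $\pi(\cdot\mid\Omega)$ under $\pi$ gives
$$\mathsf{mmse}(\pi)\le\mathsf{mmse}\{\pi(\cdot\mid\Omega)\}+C_\epsilon K\,\mathsf P(\Omega^c)\le\mathcal R^{\bar A}(\theta)+C_\epsilon .$$
Combining this with (4.3), (4.11) and (4.13) proves the proposition. ∎

#### 4.1.2. Proofs of the Lemmas

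**Proof of Lemma 4.2.** The two expectations in (i) are jointly weakly continuous in $(\mu,\pi)$, by dominated convergence. At $\pi=\mu$ they equal $\mathsf D(\mu)$ and $\mathsf{mmse}(\mu)$. The laws on the cube form a compact set in which the rational, finitely supported priors are dense. This proves (i).

The four functionals in (ii) are positively homogeneous in the measure $m\mu$. They are uniformly continuous on the weakly compact set of measures of mass at most $2$. Apply this to $m\mu/K$, choosing first the mesh and then $\delta$. ∎

**Proof of Lemma 4.3.** Summing over the colour of one child contributes a factor at most
$$\sum_{r\in\mathbb Z}e^{-b|r|}\le1+\alpha/9 .$$
We show, by induction from level $J$ upward, that the nonempty plans with a given root colour have total weight at most $1$.

In the first sum, the root has one child in $S$ in two ways, and it is irregular in two ways. The total is at most
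$$\tfrac12e^{-\alpha/2}(1+\alpha/9)^2(2+2e^{-b})\le1.$$
In the second sum, one of the two membership choices for each child contradicts its mark. The total is at most
$$e^{-\alpha}(1+\alpha/9)^2(1+e^{-b})^2\le1.$$
Adding the empty plans and summing over root colours finishes the proof. ∎

**Proof of Lemma 4.4.** For a sequence $\omega$ of $m$ directions, let $L_j(\omega)$ be $e^{\Phi_{\lambda_j}}$ evaluated on the data at the position of brick $j$. The likelihood ratio against pure noise is
$$\mathcal L=2^{-m}\sum_\omega\prod_jL_j(\omega).$$
Condition on the true path $\omega^*$. Group the paths by the number $r$ of initial directions they share with it. This gives $\mathcal L=\sum_{r=0}^mW_rZ_r$, where
$$W_r=\prod_{j\le r}\frac{L_j(\omega^*)}2,\qquad Z_r=2^{r-m}\sum_{\omega\text{ in group }r}\ \prod_{j>r}L_j(\omega).$$

For $r<m$, let $x'$ be any signal made of the bricks $j>r$ along a path in group $r$. It overlaps the true signal $x$ only at $v_{r+1}$ and in the windows at the two children of $v_{r+1}$. Hence $\langle x,x'\rangle\le2^{H+1}A^2$. Given $x$, the likelihood ratio of $x'$ has mean $e^{\langle x,x'\rangle}$. Therefore $\mathbb EZ_r\le\exp(2^{H+1}A^2)$, while $Z_m=1$. By Jensen's inequality,
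$$\mathbb E\log\mathcal L\le\mathbb E\max_r\log W_r+\log(m+1)+2^{H+1}A^2.$$

The increments of $\log W_r$ are independent. They have means $\mathsf D(\lambda_j)-\log2$ and variances bounded in terms of $A$ and $H$. Doob's maximal inequality completes the proof. ∎

### 4.2. Proof of Theorem 2.2

In case (a), put $N_n=(L\sqrt n/M)^p$. In case (b), put $p=0$ and $N_n=k$. In both cases $\theta=\sqrt n\,d^J/M$ satisfies $\mathsf n_\theta(t)\le N_nt^{-p}$. We must show that the minimax risk and the maximum risk of $\hat f$ are both asymptotic to $\kappa_pN_nM^2/n$.

We use one construction twice. Given a simple prior $\pi$, place $m$ independent draws from it in the subtrees of the first $m$ nodes of level $j=\lceil\log_2m\rceil$. These nodes have at most $m+j$ strict ancestors. The resulting sequence therefore satisfies
$$\sup_tt^p\mathsf n_\theta(t)\le mN(\pi)+(m+j)A(\pi)^p,\tag{4.14}$$
and the Gaussian Bayes risk is $m\,\mathsf{mmse}(\pi)$.

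**Bounds on $\Lambda_p$.** Leung and Barron [18] show that, in unit Gaussian noise, a finite family of projection estimators with risks $r_S$ and weights $\varpi_S$ of sum at most $1$ can be mixed to achieve risk at most $\min_S\{r_S+4\log(1/\varpi_S)\}$. Apply this to trees of bounded depth, with $\varpi_S=2^{-2|S|-1}$. Put $\bar\Lambda=1+8\log2$ and take $S=\{v:\ell_v^2>\bar\Lambda\}$. If $\mathsf n_\theta(t)\le Nt^{-p}$, the risk is at most
$$\sum_v\min(\ell_v^2,\bar\Lambda)+4\log2\le\frac2{2-p}\bar\Lambda^{1-p/2}N+4\log2 .$$
Using (4.14) and letting $m\to\infty$ gives $\Lambda_p\le\bar\Lambda$.

For the lower bound, consider the symmetric law on $\pm3/2$. Its sign can be recovered with error probability below $0.067$. By Fano's inequality the mutual information exceeds $0.44$, so
$$\mathsf D<9/8-0.44<\log2.$$
The integral formula for $\mathsf D$ shows that smaller amplitudes have smaller divergence.

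For $p>0$, apply Lemma 4.4 with zero windows and symmetric scalars $\pm\min\{3/2,(N/j)^{1/p}\}$, for $1\le j\le TN$. The chain has profile at most $Nt^{-p}$ and divergence $O(\sqrt{TN})$. Letting $N\to\infty$ in (2.1) and (4.1) gives
$$\kappa_p\ge(1+\epsilon)^{-2}\int_0^T\min(9/4,x^{-2/p})\,dx .$$
As $T\to\infty$ and $\epsilon\to0$, this yields $\Lambda_p\ge9/4$. For $p=0$, use $N$ scalars $\pm3/2$.

**Upper bound on the risk.** By (2.1), $\mathcal R^{\bar A}(\theta)\le\kappa_p(N_n+\bar A^p)$. In both cases $\log n=o(N_n)$. The term $\mathcal E_J(f)^2$ vanishes in case (b). In case (a) it is $o(N_n/n)$, because $\gamma>s/(2s+1)$. The upper bound follows from (4.2), since $\epsilon$ can be arbitrarily small.

**Lower bound on the risk.** Fix a simple prior $\pi\neq\delta_0$. Take the largest $m$ for which the right side of (4.14) is at most $N_n$, so that
$$m\sim\frac{N_n}{N(\pi)+A(\pi)^p}.$$
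Let $g=n^{-1/2}\sum_v\theta_v\psi_v$ and $f=Mg(G)$. Only a bounded number of levels, starting at $j$, are occupied. Hence $\|g\|_\infty=O(\sqrt{m/n})\to0$.

In case (a), $\|f\|^2=O(m/n)=O(m^{-2s})$. Since $\gamma<s$, it follows that $f\in\mathcal A^\gamma(L')\cap\mathcal B^s(L)$ for large $n$. In case (b), all occupied levels are eventually less than $J$, so $f\in\Sigma_k$. Let $Y\in\{-M,M\}$ have conditional mean $f$.

Consider one of the $m$ draws and reveal all the others. Then $g=g_0+g_x$, where $g_0$ is known and $x$ ranges over the support of $\pi$. The likelihood ratio of one observation against $g_0$ is $1+\zeta_x$, where
$$\zeta_x=\frac{Yg_x(G(X))}{M+Yg_0(G(X))}.$$
Under $g_0$, these variables are centred and tend uniformly to zero. Moreover
$$n\,\mathbb E\zeta_x\zeta_{x'}=n\int_0^1\frac{g_xg_{x'}}{1-g_0^2}\longrightarrow\langle x,x'\rangle .$$
By the Lindeberg theorem and a Taylor expansion, the likelihood ratios $L_x$ of the sample converge jointly in law to $\exp(\langle x,\xi\rangle-\|x\|^2/2)$. This holds along any sequence of choices of the draw and of $g_0$.

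The Bayes risk for $x$ is the expectation under $g_0$ of $\min_a\sum_x\pi(x)L_x\|a-x\|^2$, a nonnegative continuous function of $(L_x)$. By Fatou's lemma it is at least $\mathsf{mmse}(\pi)-o(1)$, uniformly in those choices. Summing over the draws bounds the minimax risk below by
$$\frac{M^2}n\,m\,\{\mathsf{mmse}(\pi)-o(1)\}.$$
Taking the supremum over $\pi$ completes the proof. ∎

### 4.3. Proof of Theorem 2.3

Work in noise units, with $N_n=(L\sqrt n/M)^p$. Fix $c_1>0$ with $\gamma\{1/(2s+1)+2c_1\}<s/(2s+1)$. Put
$$T=\lfloor c_1\log_2n\rfloor,\qquad a^2=\frac{T\log2}{2(2h+1)},\qquad m=\Big\lfloor\frac{N_na^{-p}}{4T}\Big\rfloor .$$
From each of the first $m$ nodes of level $\lceil\log_2m\rceil$, draw an independent uniform path with $2T$ nodes. Put the value $a$ on its last $T$ nodes, and zero everywhere else.

The resulting tree has at most $4Tm\le N_na^{-p}$ nodes, so the function lies in $\mathcal B^s(L)$. Its squared norm is $O(n^{-2s/(2s+1)}\log n)$, and its depth is at most $\log_2N_n+2T+O(1)$. By the choice of $c_1$, it also lies in $\mathcal A^\gamma(L')$ for large $n$.

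Fix one path and one of its $T$ active levels $j$. Let $x$ be its signal on the levels $j-h,\dots,j+h$, and let $x_j$ be the part on level $j$. Let $\hat x_j$ be the posterior mean of $x_j$ given those levels. The other paths are independent and occupy disjoint subtrees, so they are irrelevant.

We have $\|\hat x_j\|\le a$. With $x'$ an independent copy of $x$, a change of measure to pure noise and the Cauchy–Schwarz inequality give
$$\mathbb E\|\hat x_j\|^2=\mathbb E\langle\hat x_j,x_j\rangle\le a\,\big\{\mathbb E\,\langle x_j,x_j'\rangle e^{\langle x,x'\rangle}\big\}^{1/2}.$$
The two paths agree at level $j$ with probability at most $2^{-T}$. Also $e^{\langle x,x'\rangle}\le e^{(2h+1)a^2}=2^{T/2}$. Hence $\mathbb E\|\hat x_j\|^2\le2^{-T/4}a^2$, and for large $n$ any rule of reach $h$ has Bayes risk at least $a^2/2$ on this path and level.

Summing over paths and levels gives a risk of at least $mTa^2/2\ge cN_na^{2-p}$ in noise units. Multiplying by $M^2/n$ proves the theorem. ∎
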